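# Instance-optimal State-free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial MDPs with bandit feedback in which the learner knows neither the transitions nor the state space, which may be countably infinite. We give a polynomial-time algorithm whose regret is, with high probability, at most $\mathrm{poly}(H,\log(AT))\sum_{s,a}\sqrt{N_T(s,a)}$, where $N_T(s,a)$ counts its own visits to $(s,a)$. We also prove a matching lower bound for every individual MDP, which holds even for learners that know that MDP. Thus one untuned algorithm is within a factor $O(H^7\log^2(HAT))$ of the best tailored algorithm on every environment. The adversary may adapt to the learner's policies but does not observe its trajectories.

## 1 Introduction

Parameter-free reinforcement learning (RL) asks for algorithms that need no tuning and whose regret reflects the difficulty of the environment at hand. Chen, Pacchiano and Zhang (2024) proposed this program and designed *state-free* algorithms, which are told nothing about the state space. They measure difficulty by the number of reachable states, optionally discarding those reached with probability at most a user-chosen $\epsilon$.

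Counting states does not finish the program. It treats a state seen in every episode like a state seen twice, and the count is infinite as soon as the environment has an infinite tail. Choosing $\epsilon$ is again tuning, and even the best choice can give the wrong power of $T$. The underlying question is the following.

> *Can a learner that knows nothing about an MDP do nearly as well as the best learner designed for that MDP?*

We show that it can, and identify the quantity that governs both learners.

- **A visit-count bound (Theorem 5.1).** Our algorithm has regret $\tilde O\big(H^6\sum_{s,a}\sqrt{N_T(s,a)}\big)$ against adversarial losses. The bound has no burn-in term and no dependence on the size of the state space, even inside logarithms.
- **The minimax regret of every MDP (Theorem 6.1).** Up to $\mathrm{poly}(H)\log^2(AT)$, the minimax regret of a transition function $P$ is
$$\Phi_T(P)=\sup_\pi\sum_s\min\Big\{Tq^{\pi}(s),\sqrt{ATq^{\pi}(s)}\Big\},$$
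whether or not $P$ and its states are known. Here $q^\pi(s)$ is the probability that $\pi$ visits $s$.

Sections 2 and 3 cover earlier work and the model. Section 4 explains the obstacles. Section 5 presents the algorithm and its analysis, and Section 6 establishes its optimality. The appendices contain the remaining proofs.

## 2 Related Works

**State-free algorithms:** For adversarial losses, Chen et al. (2024) obtain regret $\tilde O(H|\mathcal S^{\Pi,\epsilon}|\sqrt{AT}+\epsilon H|\mathcal S^\Pi|T)$ plus lower-order terms. Here $\mathcal S^\Pi$ and $\mathcal S^{\Pi,\epsilon}$ are the reachable and $\epsilon$-reachable states. Their model allows restricted policy sets and adversaries that see past actions. We cover neither extension.

**Adversarial MDPs:** With $S$ states and known transitions, the worst-case regret is $\tilde\Theta(\sqrt{HSAT})$ (Zimin and Neu, 2013). With unknown transitions, Jin et al. (2020) proved $\tilde O(HS\sqrt{AT})$, and the extra $\sqrt S$ was removed recently.

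| Work | Regret, up to logarithms |
|---|---|
| Kulkarni et al. (2026) | $H^{5/2}\sqrt{SAT}+H^4S^2A$ |
| Levy et al. (2026) | $H^{7/4}\sqrt{SAT}$ |
| Li and Tsuchiya (2026); Zhang (2026) | $H\sqrt{SAT}+\mathrm{poly}(S,A,H)$ |
| This paper | $H^6\sum_{s,a}\sqrt{N_T(s,a)}$ |

The earlier bounds concern the worst MDP of a given finite size, and there they have a better power of $H$ than ours. Levy et al., Li and Tsuchiya, and Zhang assume an oblivious adversary.

**Instance-dependent algorithms:** For stochastic losses, the sum $\sum\sqrt{N_T(s,a)}$ already appears in the analysis of optimistic algorithms (Jin et al., 2018). Wagenmaker and Foster (2023) study instance optimality in stochastic problems. For adversarial losses, Lee et al. (2020) adapt to the size of the losses. We know of no earlier visit-count bound for adversarial MDPs with unknown transitions.

**Techniques we build on:** Our local update is Prod with multiple learning rates (Gaillard et al., 2014). Bonuses that shift errors from the comparator to the learner follow Luo et al. (2021). Cutting off returns at unfamiliar states goes back to Brafman and Tennenholtz (2002) and is used by Levy et al. (2026).

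Estimating inverse probabilities by waiting times is geometric resampling (Neu and Bartók, 2016), which Kulkarni et al. (2026) and Li and Tsuchiya (2026) run on future episodes. Our tolls resemble the negative regret terms of Agarwal et al. (2017) and Lee et al. (2020). Our concentration argument combines a cut-norm bound (cf. Frieze and Kannan, 1999) with a union bound over sample counts (Zhang et al., 2023).

## 3 Problem Formulation

**Markov decision process:** The state space $\mathcal S$ is a disjoint union of countable layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. There are $A\ge2$ actions. We call $e=(s,a)$ a *pair*. A pair in layer $h$ leads to a state of layer $h+1$ drawn from $P(\cdot|e)$. Layer $H$ leads to a terminal state.

In episode $t\le T$, the learner picks a randomized Markov policy $\pi_t$. The adversary then picks a loss function $\ell_t$ from pairs to $[0,1]$. It may use $P$, the policies $\pi_1,\dots,\pi_t$ and private randomness, but it does not see trajectories. This includes all oblivious adversaries. The learner runs $\pi_t$ and observes its trajectory and the losses along it. Let $N_T(e)$ be the number of episodes that visit $e$.

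**Occupancy measure:** Let $q^\pi(s)$ and $q^\pi(e)$ be the probabilities that $\pi$ visits $s$ and $e$. Any mixture of occupancy measures is again the occupancy measure of a Markov policy. Writing $q_t=q^{\pi_t}$, the regret is
$$R(T)=\sup_\pi\sum_{t=1}^T\langle q_t-q^\pi,\ell_t\rangle .$$
Put $\rho(s)=\sup_\pi q^\pi(s)$, $\mathcal S^{\Pi,\epsilon}=\{s:\rho(s)>\epsilon\}$ and $\mathcal S^\Pi=\mathcal S^{\Pi,0}$. Comparing each path with its probability under the uniform policy gives
$$\rho(s)\le A^{H-1}q^{\rm unif}(s),\qquad \sum_s\rho(s)\le HA^{H-1}.\tag{1}$$

**Instance optimality:** Let $R_T^\star(P)$ be the infimum, over learners that know $\mathcal S$ and $P$, of the largest expected regret an adversary can force.

**Definition 3.1.** An algorithm is *instance-optimal and state-free* if it receives no information about $\mathcal S$ or $P$, and $\mathbb E R(T)\le\mathrm{poly}(H,\log(AT))\,R^\star_T(P)$ for every $\mathcal S$, $P$ and adversary.

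## 4 Technical challenges

This section is motivation and is not used in the proofs.

Fix $A$ and $H$, and suppose the $i$-th most reachable state has $\rho\asymp i^{-2}$. Keeping $S$ states and running a minimax-optimal algorithm on them guarantees $\sqrt{ST}+T/S$, which is at best $T^{2/3}$. In contrast, $\Phi_T(P)\asymp\sqrt T\log T$. To attain this rate, each state must learn on its own time scale. Three difficulties follow.

First, a loss observed at $s$ must be divided by the unknown probability $q_t(s)$. The recent resampling and blocking methods estimate it from nearby episodes, relying on the policy changing slowly. For us, a frequent state may have to change its policy completely between two visits to a rare successor. We therefore resample from *held-out past transitions*. Poissonization lets all states share these samples while each sees an independent stream.

Second, the policies depend on the empirical model, which may therefore be badly wrong at the particular states the comparator visits. We use the model only as a proposal and correct it by resampling. Values are then never overestimated in expectation, and the model needs to be accurate only in total variation.

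Third, even this accuracy fails during a *burst*, when the current probability of a pair is large relative to its past visits. We charge the learner an artificial *toll* for bursts. A fixed transition cannot burst for long, so a fixed comparator pays little. A learner that bursts often pays a great deal. Since it has low regret with tolls included, its true regret is lower by that amount, and this cancels the model error.

## 5 Visit-count regret bound for State-free RL

The algorithm, `SF-Token`, takes only $H$, $A$, $T$ and a confidence $\delta\in(0,1)$. Its constants, which we have not optimized, are
$$\iota=\ln\frac{4HAT}{\delta},\quad \Lambda=8H\iota,\quad \beta=2H^4\iota^2,\quad \sigma=1+\frac1H,\quad k=\lceil 8H^2\iota\rceil,\quad p=\frac1{256Hk},$$
$$\kappa=256H^2\iota,\quad W_h=\frac{7H^2}{p}\sigma^{2H-h-1},\quad W=\frac{56H^2}{p},\quad \gamma=1120H^2\Lambda W+12k\kappa\Lambda .$$
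Note that $7H^2/p\le W_h\le W$ for $h\in[H]$.

**Samples and tapes:** Some episodes contribute one sampled transition. The odd-numbered samples of a pair $e$ go to the model. The even-numbered ones go to the *tape* of $e$. This is a unit-rate Poisson process on $[0,\infty)$, generated by the learner, whose $j$-th point is marked with the $j$-th such successor state.

Let $n_t(e)$ count the samples of $e$ before episode $t$, and put $m_t(e)=\lfloor n_t(e)/2\rfloor$. Let $\hat P_t(\cdot|e)$ be the empirical law of the first $m_t(e)$ model samples.

**Time scales:** Let $b_t(e)$ be $\min\{1,\beta/\sqrt{m_t(e)}\}$ rounded up to a power of two. Set
$$D_t(e)=t\,b_t(e),\qquad D_t(s)=\min_aD_t(s,a),\qquad \eta_t(e)=8\Lambda/D_t(e).$$
A pair is *known* if $b_t(e)<1$, that is, if $m_t(e)\ge4\beta^2$. A state is known if one of its pairs is. The terminal state is never known. A known pair is *overdrawn* if
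$$2+\sum_{u<t}x_u(e)>16Hm_t(e),$$
where $x_u$ is the nominal flow defined next.

**Nominal flow:** Given $\pi_t$, start from $y_t(s_1)=1$ and proceed layer by layer.

1. A state $s$ is *active* if it is known and $y_t(s)\ge\gamma/D_t(s)$.
2. A pair $e=(s,a)$ is *active* if $s$ is active, $e$ is known and not overdrawn, and $y_t(s)\pi_t(a|s)\ge\gamma/D_t(e)$. Put $x_t(e)=y_t(s)\pi_t(a|s)$ if $e$ is active, and $x_t(e)=0$ otherwise.
3. For active $e$ and known $s'$ in the next layer, define the toll
$$c_t(e,s')=\frac{x_t(e)\max\{D_t(e),D_t(s')\}}{\kappa\,m_t(e)} .$$
Call $(e,s')$ *open* if this is at most 1. All other transitions are not open. When $e$ is inactive or $s'$ is unknown, put $c_t(e,s')=0$.
4. Put $y_t(s')=\sum_{e:(e,s')\text{ open}}x_t(e)\hat P_t(s'|e)$.

Both $x_t$ and $y_t$ have mass at most 1 in each layer.

**Shaped loss:** Let $v_t(e)=\gamma/(D_t(e)x_t(e))\le1$ for active $e$, and $v_t(e)=1$ otherwise. Define
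$$\tilde\ell_t(e,s')=\ell_t(e)+2-b_t(e)-v_t(e)+4H\min\{1,c_t(e,s')\}\ \in[0,7H].$$

**Races:** Each state $s'$ has its own reading head on each tape. The head starts at 0, never moves back, and notices only points marked $s'$.

The procedure $\mathrm{Race}(s',L)$ moves the heads of $s'$ simultaneously, at speed $x_t(e)$ on each tape $e$ with $(e,s')$ open. It stops once they have noticed $k$ points in total, or at time $L$, whichever is earlier. It returns the elapsed time $\tau$ and the number $M_e$ of points noticed on each tape. If a head meets a point that has no mark yet, the race *aborts*, and the token below is dropped.

> **Algorithm 1 (`SF-Token`).** Initialize $w_1\equiv1/A$. For $t=1,\dots,T$:
>
> 1. Play $\pi_t(a|s)\propto w_t(s,a)\eta_t(s,a)$. Observe the pairs $e_i=(s_i,a_i)$ and their losses. Compute the nominal flow and set $\hat Q_t\equiv0$.
> 2. Draw $h$ uniformly from $[H]$. Choose one of three roles: with probability $1/2$, record $s_{h+1}$ as a sample of $e_h$; with probability $p$, send a token; otherwise do nothing.
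> 3. A token moves as follows until it is dropped or has returned to layer 1.
>    - *Outward.* For $i=1,\dots,h$, drop it if $e_i$ is inactive. If $i>1$, also drop it if $(e_{i-1},s_i)$ is not open; otherwise run $\mathrm{Race}(s_i,L)$ with $L=\sigma k/y_t(s_i)$ and keep it with probability $\tau/L$.
>    - *Turn.* Keep it with probability $\sigma^{2(h-H)}\tilde\ell_t(e_h,s_{h+1})/(7H)$.
>    - *Return.* Start at $e_h$. At a pair $e=(s,a)$ in layer $i$, set $\hat Q_t(e)=W_i/x_t(e)$. If $i>1$, run $\mathrm{Race}(s,k/(\sigma y_t(s)))$ and move to $e'$ with probability $M_{e'}/k$. Drop the token with the remaining probability.
> 4. Put $\hat V_t(s)=\sum_a\pi_t(a|s)\hat Q_t(s,a)$ and $r_t(s,a)=\hat V_t(s)-\hat Q_t(s,a)$. Update $w_{t+1}(e)=w_t(e)(1+\eta_t(e)r_t(e))$.

The weights stay positive (Appendix A.4). The policy is uniform at unknown states, so only sampled states are stored. Each episode takes $\mathrm{poly}(H,A,T)$ arithmetic operations and random draws.

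**Theorem 5.1.** *There is an absolute constant $C$ such that, for every countable MDP and every adversary, with probability at least $1-\delta$, `SF-Token` satisfies*
$$R(T)\le CH^2\Psi,\qquad\text{where }\ \Psi=\sum_{e}\min\Big\{N_T(e),\ \beta\sqrt{N_T(e)}\Big\}.$$
*In particular, $R(T)\le 2CH^6\iota^2\sum_{s,a}\sqrt{N_T(s,a)}$.*

**Proof Highlight:** We analyze an *ideal run* in which all marks are available from the start. Appendix A constructs a *good event* of probability at least $1-\delta$. On it, the ideal and actual runs coincide and all the lemmas below hold.

Let $\mathbb E_t$ denote expectation given what the ideal run has used before episode $t$. Define
$$Q_t=\mathbb E_t\hat Q_t,\quad V_t=\mathbb E_t\hat V_t,\quad \bar\ell_t(e)=\sum_{s'}P(s'|e)\tilde\ell_t(e,s'),\quad B(e)=\sum_{t=1}^Tb_t(e),$$
with $V_t=0$ at the terminal state. Since $b_t(e)$ is nonincreasing, $D_t(e)\le B(e)$ for all $t\le T$.

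For a comparator with occupancy measure $q^\star$, decompose
$$\sum_t\langle q_t-q^\star,\ell_t\rangle=\underbrace{\sum_t\big(V_t(s_1)-2H-\langle q^\star,\ell_t\rangle\big)}_{\text{①}}+\underbrace{\sum_t\big(\langle q_t,\ell_t\rangle+2H-V_t(s_1)\big)}_{\text{②}} .$$

**Bounding ①:** The first lemma says that tokens never overestimate, however inaccurate the model is.

**Lemma 5.2.** *For all $t$ and $e$, $0\le Q_t(e)\le\bar\ell_t(e)+\sum_{s'}P(s'|e)V_t(s')$. In particular, $Q_t,V_t\le7H^2$.*

The next two say that the bonuses $b_t+v_t$ cover the local regret and the comparator's tolls.

**Lemma 5.3.** *On the good event, every pair $e=(s,a)$ satisfies $\sum_t(V_t(s)-Q_t(e))\le\frac12B(e)+\sum_tv_t(e)$.*

**Lemma 5.4.** *For every pair $e$ and every pair $(s',a')$ in the next layer, $4H\sum_tc_t(e,s')\le\frac14\big(B(e)+B(s',a')\big)$.*

Multiplying Lemma 5.2 by $q^\star(e)$ and telescoping over the layers gives
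$$V_t(s_1)\le\langle q^\star,\bar\ell_t\rangle+\sum_{e=(s,a)}q^\star(e)\big(V_t(s)-Q_t(e)\big).$$
Sum over $t$. By Lemma 5.3, the last term contributes at most $\langle q^\star,\frac12B+\sum_tv_t\rangle$. By Lemma 5.4, the tolls in $\bar\ell_t$ contribute at most $\frac12\langle q^\star,B\rangle$. The bonuses contribute $-\langle q^\star,B+\sum_tv_t\rangle$. Hence ① $\le0$ for all comparators simultaneously.

**Bounding ②:** Let $z_t(s_1)=1$ and
$$z_t(s')=\sum_{e:(e,s')\text{ open}}x_t(e)P(s'|e).$$
This is the quantity that $y_t(s')$ estimates. Define the model error, the nominal toll and two auxiliary quantities:
$$\Delta_t=\sum_s|y_t(s)-z_t(s)|,\qquad C_t=\sum_{e,s'}x_t(e)P(s'|e)\min\{1,c_t(e,s')\},$$
$$G_t=\sum_{e\text{ known}}\frac1{D_t(e)},\qquad Y_t=\sum_{e\text{ overdrawn}}q_t(e).$$
Note that $\sum_{s\text{ known}}1/D_t(s)\le G_t$.

**Lemma 5.5.** *For every $t$,*
$$\langle q_t,\ell_t\rangle+2H-V_t(s_1)\le4H\langle q_t,b_t\rangle+7H\gamma G_t+3HY_t+14H^2\Delta_t-HC_t+\frac{14H^2}{T}.$$

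**Lemma 5.6.** *On the good event, $\Delta_t\le C_t/(17H)+102H\kappa\Lambda\iota\,G_t$ for every $t$.*

**Lemma 5.7.** *On the good event,*
$$\sum_t\langle q_t,b_t\rangle\le32H(\Psi+\Lambda),\qquad\sum_tG_t\le\frac{\iota\Psi}{\beta^2},\qquad\sum_tY_t\le\frac{27H\Lambda\Psi}{\beta^2}+H\sum_t\Delta_t .$$

Sum Lemma 5.5 over $t$ and insert the bound on $\sum_tY_t$. The model error then has coefficient $17H^2$. By Lemma 5.6, the toll absorbs it:
$$17H^2\Delta_t-HC_t\le O(H^6\iota^3)\,G_t .$$
Since $\gamma=O(H^8\iota^3)$ and $\beta^2=4H^8\iota^4$, Lemma 5.7 gives ② $\le O(H^2(\Psi+\Lambda))$.

If $T>\beta^2$, subadditivity gives $\Psi\ge\beta\sqrt T\ge\Lambda$. If $T\le\beta^2$, then $\Psi=HT\ge R(T)$. Theorem 5.1 follows in both cases. ∎

**Remark 5.8.** The proof applies to all prefixes of the $T$ episodes simultaneously. Restarting with horizons $2^{2^j}$ and confidences $\delta2^{-j}$, for $j\ge1$, therefore removes the input $T$. By Cauchy–Schwarz, this multiplies $\beta$ by $O(\sqrt{\log\log T})$.

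## 6 Instance optimality for State-free RL

Let $\psi(n)=\min\{n,\sqrt{An}\}$, so that $\Phi_T(P)=\sup_\pi\sum_s\psi(Tq^\pi(s))$. In this section, $T\ge2$ and `SF-Token` is run with $\delta=1/T$.

**Theorem 6.1.** *There are absolute constants $c,C'>0$ such that, for every countable MDP,*
$$\frac cH\,\Phi_T(P)\ \le\ R_T^\star(P)\ \le\ \sup_{\rm adversary}\mathbb E\,R^{\texttt{SF-Token}}(T)\ \le\ C'H^6\log^2(HAT)\,\Phi_T(P).$$
*Hence `SF-Token` is instance-optimal and state-free. If the adversary is restricted to i.i.d. losses, the lower bound still holds with $c/H$ replaced by $c/(HA^{3H/2})$.*

The lower bound must work on an arbitrary given $P$, where the learner may be able to concentrate on a few states and learn them quickly. Our adversary hides a slightly better action at every state of one layer. It withdraws that advantage from any state to which the learner's policies have assigned too much probability. Appendix B gives the proof.

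Theorem 5.1 also removes the need to choose a pruning level.

**Corollary 6.2.** *Simultaneously for all $\epsilon\ge0$,*
$$\mathbb ER(T)\le CH^2\Big(\beta\sqrt{H|\mathcal S^{\Pi,\epsilon}|AT}+T\sum_{s:\rho(s)\le\epsilon}\rho(s)\Big)+H.$$
*In particular, the regret is $\tilde O(H^{13/2}\sqrt{|\mathcal S^\Pi|AT})$, and it is $o(T)$ on every countable MDP.*

For an example, fix $A$ and $H$. By (1), $\Phi_T(P)\asymp\sum_s\min\{T\rho(s),\sqrt{T\rho(s)}\}$. If the sorted values of $\rho$ decay like $i^{-\nu}$ with $\nu>1$, the optimal regret is $\tilde\Theta(T^{\max\{1/\nu,1/2\}})$. `SF-Token` attains it without knowing $\nu$. The best pruning guarantee, $\min_S(\sqrt{ST}+TS^{1-\nu})\asymp T^{\nu/(2\nu-1)}$, is polynomially larger for every $\nu>1$.

## 7 Conclusion

In adversarial MDPs, a learner can pay only for the pairs it actually visits. As a result, ignorance of the states and transitions costs at most $\mathrm{poly}(H)\log^2(AT)$ on every environment. We leave open the best power of $H$, the case of adversaries that observe trajectories, and whether the factor $A^{3H/2}$ can be removed from the lower bound for oblivious adversaries.

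## A Omitted proofs of Section 5

### A.1 The ideal run and the good event

For each pair $e$, draw in advance an i.i.d. sequence $S_{e,1},S_{e,2},\dots$ from $P(\cdot|e)$ and a tape with i.i.d. marks from $P(\cdot|e)$, all independently. The role and layer chosen in step 2 are independent of the trajectory, so we may draw them first. The sampled transition then takes the next unused entry of the sequence or the next unused mark, as appropriate. All other transitions are drawn fresh. This reproduces the law of the actual run, which never inspects an unused entry.

The ideal run uses the same randomness, but its heads can read all marks, so it never aborts. The two runs agree until the first abort.

Let $\mathcal F_t$ be generated by the adversary's private randomness and by everything the ideal run has used before episode $t$. Put $\mathbb E_t=\mathbb E[\cdot|\mathcal F_t]$. From the tapes, $\mathcal F_t$ contains only what the heads have noticed. The policy and nominal flow of episode $t$ are $\mathcal F_t$-measurable. So is $\ell_t$, because the adversary sees only policies.

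By the marking theorem, the points marked $s'$ on tape $e$ form a Poisson process of rate $P(s'|e)$, independently over all $(e,s')$. Each such process is read by one head, from left to right, and each race ends at a stopping time. The strong Markov property therefore gives:

> At the start of every race, the unread parts of these processes are independent Poisson processes, independent of everything used so far.

Call a state, and its pairs, *relevant* if $\rho(s)>\delta/(2T^2)$. Put $U=\exp(2H\iota)$. By (1), there are at most $U$ relevant pairs. Also,
$$T(T+1)\le U,\qquad U\ge64/\delta,\qquad \exp(-\Lambda)=U^{-4}.$$
Fewer than $T$ states have been sampled before any episode. So the probability that some irrelevant state is sampled twice is at most $T^2\cdot\delta/(2T^2)=\delta/2$. We exclude this event. Then **every known state is relevant**.

Sections A.3, A.4, A.7 and A.8 exclude further events, of probability at most $2/U$, $1/U$, $1/U$ and $1/U$. The good event is what remains. Its probability is at least $1-\delta/2-5/U\ge1-\delta$.

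### A.2 Proof of Lemma 5.2

Fix $t$ and drop it from the notation. Probabilities are conditional on $\mathcal F_t$.

**Races.** In $\mathrm{Race}(s,L)$, tape $e$ produces points at rate $x(e)P(s|e)$, and the total rate is $z(s)$. If $s$ is active, then $z(s)>0$ almost surely. Let $\Gamma$ be the mean of $k$ independent standard exponentials. Then $\tau$ has the law of $\min\{L,k\Gamma/z(s)\}$, and optional stopping gives $\mathbb EM_e=x(e)P(s|e)\,\mathbb E\tau$.

For active $s\neq s_1$, put
$$\alpha(s)=\mathbb E\min\Big\{\sigma,\frac{y(s)}{z(s)}\Gamma\Big\},\qquad\alpha'(s)=\mathbb E\min\Big\{1,\sigma\frac{y(s)}{z(s)}\Gamma\Big\},$$
and let $\alpha(s_1)=1$. An outward token survives the race at $s$ with probability $\alpha(s)/\sigma$. A returning token moves from $s$ to $e$, for $(e,s)$ open, with probability
$$\frac{x(e)P(s|e)\alpha'(s)}{\sigma y(s)}.$$
Let $\theta(s)=\min\{1,y(s)/z(s)\}$, with $\theta(s)=1$ if $z(s)=0$. Let $\zeta=\exp(-\iota)\le1/(HT)$. Lemma C.2 and $\mathbb E\Gamma=1$ give
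$$\alpha z\le y,\qquad\alpha'\le1,\qquad\min\{\alpha,\alpha'\}\ge(1-\zeta)\theta.\tag{2}$$

**Outward flow.** Define $g_{\rm in}(s_1)=1$ and
$$g(s,a)=\pi(a|s)\,\alpha(s)\,g_{\rm in}(s)\ \text{ for active }(s,a),\qquad g_{\rm in}(s')=\sum_{e:(e,s')\text{ open}}g(e)P(s'|e),$$
with $g=0$ on inactive pairs. Define $f$ and $f_{\rm in}$ in the same way, with $\theta$ in place of $\alpha$. Induction over the layers, using (2), gives
$$f,g\le x,\qquad f_{\rm in},g_{\rm in}\le z,\qquad f\le q,\qquad g\ge(1-H\zeta)f.\tag{3}$$
A token with $h\ge i$ completes outward step $i$ at $e$ with probability $\sigma^{1-i}g(e)$. Hence the probability that a token is sent and turns at a pair $e$ of layer $i$ is
$$\frac pH\cdot\sigma^{1-i}g(e)\cdot\frac{\sigma^{2(i-H)}\bar\ell(e)}{7H}=\frac{g(e)\bar\ell(e)}{W_i}.$$

**Return flow.** By the definition of $\hat Q$, a returning token visits $e$ with probability $x(e)Q(e)/W_i$. It visits a state $s'$ of layer $i+1$ with probability $y(s')V(s')/W_{i+1}$. It reaches $e$ either by turning there or by moving from such a state. Since $W_i=\sigma W_{i+1}$,
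$$x(e)Q(e)=g(e)\bar\ell(e)+x(e)\sum_{s'\text{ active}:\,(e,s')\text{ open}}P(s'|e)\alpha'(s')V(s').\tag{4}$$
For active $e$, the lemma follows from $g\le x$ and $\alpha'\le1$. For inactive $e$, we have $Q(e)=0$. The bound $7H^2$ follows by backward induction from $\bar\ell\le7H$. ∎

### A.3 No race aborts

Fix a relevant pair $e$, a relevant state $s'$ and $m\in[T]$. Let $d_t$ be the distance moved by the head of $s'$ on tape $e$ in episode $t$, multiplied by $\mathbf 1\{m_t(e)\le m\}$.

The head moves only if $(e,s')$ is open and $s'$ is active. In that case, $x_t(e)\le\kappa m_t(e)/D_t(s')$ and $y_t(s')\ge\gamma/D_t(s')$. The races at $s'$ in one episode last at most $(\sigma+1/\sigma)k/y_t(s')$ in total. Hence
$$d_t\le\frac{3k\kappa m}{\gamma}\le\frac m{4\Lambda}.$$

An outward race at $s'$ occurs with probability at most $pz_t(s')$, by (3), and has mean duration at most $k/z_t(s')$. A return race occurs with probability at most $py_t(s')$, because $V_t\le7H^2\le pW_i$, and lasts at most $k/y_t(s')$. Therefore
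$$\mathbb E_td_t\le2pk\,x_t(e)\mathbf 1\{m_t(e)\le m\}.$$
Active pairs are not overdrawn, so $\sum_tx_t(e)\mathbf 1\{m_t(e)\le m\}\le16Hm$. Thus $\sum_t\mathbb E_td_t\le m/8$.

By Lemma C.1(b), $\sum_td_t\le m/2$ except with probability $U^{-4}$. If $m\ge8\Lambda$, Lemma C.2 shows that the $m$-th point of the tape lies beyond $m/2$, except with probability $U^{-4}$. A union bound over $(e,s',m)$ costs at most $2/U$.

Whenever tape $e$ is read in episode $t$, we have $m_t(e)\ge4\beta^2\ge8\Lambda$. Taking $m=m_t(e)$ shows that its heads remain before the last marked point. So the actual run never aborts. ∎

### A.4 Proof of Lemma 5.3

Fix $e=(s,a)$ and omit it from the notation. If $s$ is inactive in episode $t$, then $r_t=0$. We may therefore assume that $e$ is relevant.

**Size of the updates.** If $s$ is active, then $\hat V_t(s)\le W/y_t(s)$. If $e$ is also active, then $\hat Q_t(e)\le W/x_t(e)$ and $1/y_t(s)\le1/x_t(e)=v_tD_t(e)/\gamma$. If $s$ is active and $e$ is not, then $\hat Q_t(e)=0$, $v_t=1$ and $1/y_t(s)\le D_t(e)/\gamma$.

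In all cases, $\eta_t|r_t|\le8\Lambda Wv_t/\gamma$. Since $\mathbb E_t|r_t|\le14H^2$,
$$\eta_t|r_t|\le\frac1{140},\qquad\eta_t\mathbb E_tr_t^2\le\frac{v_t}{10}.\tag{5}$$
In particular, the weights stay positive.

**Prod inequality.** Since $\pi_t\propto w_t\eta_t$, the update preserves $\sum_{a'}w_t(s,a')=1$. As $b_t\le1$, it follows that $w_t(e)\ge b_t(e)\pi_t(a|s)$. The weight of $e$ decreases only when $e$ is active, and then $w_t(e)\ge\gamma/t\ge1/T$. Hence $w_t(e)\ge\min\{1/A,1/(2T)\}$ always, and $L_t=\ln(1/w_t(e))$ lies in $[0,\iota]$.

Put $Z_t=r_t-\eta_tr_t^2$ and $D_0=0$. We have $u-u^2\le\ln(1+u)$ for $|u|\le1/2$, and $D_t-D_{t-1}\le b_t$. Summation by parts gives
$$\sum_tZ_t\le\sum_t\frac{D_t(L_t-L_{t+1})}{8\Lambda}\le\sum_t\frac{L_t(D_t-D_{t-1})}{8\Lambda}\le\frac{B}4 .$$

**Concentration.** When $s$ is active, $1\le D_t(e)\le T$. Group these episodes by the integer $j$ with $2^j\le D_t(e)<2^{j+1}$. In group $j$, apply Lemma C.1(a) to $\mathbb E_tZ_t-Z_t$ with $\lambda=8\Lambda2^{-j}\le2\eta_t$. Its hypothesis holds by (5) and $|Z_t|\le2|r_t|$. We obtain
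$$\sum_{t\in\text{group }j}(\mathbb E_tZ_t-Z_t)\le8\sum_{t\in\text{group }j}\eta_t\mathbb E_tr_t^2+\frac{2^j}8 .$$
A union bound over $j$ and relevant $e$ costs at most $1/U$. Nonempty groups have $2^j\le B$, so their last terms sum to at most $B/4$. Therefore
$$\sum_t\mathbb E_tr_t\le\frac B2+9\sum_t\eta_t\mathbb E_tr_t^2\le\frac B2+\sum_tv_t .\qquad∎$$

### A.5 Proof of Lemma 5.4

Let $X_t=\sum_{u\le t}x_u(e)$. When $e$ is active, $16Hm_t(e)\ge2+X_{t-1}\ge1+X_t$. Summing over these episodes,
$$\sum_t\frac{x_t(e)}{m_t(e)}\le16H\sum_t\frac{X_t-X_{t-1}}{1+X_t}\le16H\ln(1+T)\le16H\iota .$$
Moreover, $\max\{D_t(e),D_t(s')\}\le B(e)+B(s',a')$. The claim follows because $4H\cdot16H\iota/\kappa=1/4$. ∎

### A.6 Proof of Lemma 5.5

Fix $t$ and use the notation of A.2. Let $\Delta^{(i)}=\sum_{s\in\mathcal S_i}|y(s)-z(s)|$.

**Step 1: $f$ is close to $x$.** At each state,
$$\sum_a(x-f)(s,a)\le y(s)-\theta(s)f_{\rm in}(s)\le(y(s)-z(s))_++z(s)-f_{\rm in}(s).$$
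So the mass of $x-f$ in layer $i$ exceeds its mass in layer $i-1$ by at most $\Delta^{(i)}$. It is zero in layer 1. Hence
$$\sum_e(x-f)(e)\le H\Delta.\tag{6}$$

**Step 2: the returned value.** Let $F_i=\sum_{s\in\mathcal S_i}y(s)V(s)$, which is also the sum of $x(e)Q(e)$ over layer $i$. By (2), $z\alpha'\ge y-|y-z|-\zeta y$ at active states. At other states $V=0$. Summing (4) over layer $i$ gives
$$F_i\ge\sum_{e\text{ in layer }i}g(e)\bar\ell(e)+F_{i+1}-7H^2(\Delta^{(i+1)}+\zeta),$$
where $F_{H+1}=\Delta^{(H+1)}=0$. Sum over $i$, and use (3) and $\langle f,\bar\ell\rangle\le7H^2$:
$$V(s_1)\ge\langle f,\bar\ell\rangle-7H^2\Delta-14H^3\zeta.\tag{7}$$
We have $\langle f,b\rangle\le\langle q,b\rangle$ and $\langle f,v\rangle\le\gamma G$. By (6), replacing $x$ with $f$ in the definition of $C_t$ loses at most $H\Delta$. Thus
$$\langle f,\bar\ell\rangle\ge\langle f,\ell+2\rangle-\langle q,b\rangle-\gamma G+4HC_t-4H^2\Delta.\tag{8}$$

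**Step 3: $f$ is close to $q$.** Run $\pi$ in the true MDP, tossing a coin with success probability $\theta(s_i)$ at each step. Stop if the incoming transition is not open, the coin fails, or the pair $e_i$ is inactive. Then $f(e)$ is the probability of passing through $e$ without being stopped. The following cases cover all ways of stopping.

| Cause | Total probability at most |
|---|---|
| The current pair is unknown | $\langle q,b\rangle$ |
| The incoming toll exceeds 1 | $C_t$ |
| The coin fails after an open transition | $\sum_s(1-\theta(s))z(s)\le\Delta$ |
| The coin succeeds, and the state is known but inactive | $\gamma G$ |
| The coin succeeds, and the pair is known but below its flow threshold | $\gamma G$ |
| The pair is overdrawn | $Y_t$ |

Rows four and five concern arrivals through open transitions and use $\theta f_{\rm in}\le y$. A stopped trajectory loses at most $H$ steps, and $\ell+2\le3$. Therefore
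$$\langle q-f,\ell+2\rangle\le3H\big(\langle q,b\rangle+C_t+\Delta+2\gamma G+Y_t\big).\tag{9}$$
Since $\langle q,\ell+2\rangle=\langle q,\ell\rangle+2H$, combining (7), (8) and (9) proves the lemma. ∎

### A.7 Proof of Lemma 5.6

**A uniform inequality.** Except with probability $1/U$, the following holds for all nonempty sets $E$ of relevant pairs and $F$ of relevant states, all $m_e\in[T]$, and all $u_e\in[0,1]$:
$$\Big|\sum_{e\in E}u_e\sum_{n\le m_e}\big(\mathbf 1\{S_{e,n}\in F\}-P(F|e)\big)\Big|\le\sum_{e\in E}u_e^2m_eP(F|e)+2\Lambda(|E|+|F|).\tag{10}$$

To prove this, first take each $u_e$ to be a multiple of $1/T$. For a fixed configuration and sign, apply Lemma C.1(a) with $\lambda=1$. It gives the bound with last term $\Lambda(|E|+|F|)$, except with probability $U^{-4(|E|+|F|)}$. There are at most $U^{2a+b}$ configurations with $|E|=a$ and $|F|=b$. The union bound is at most $2\sum_{a,b\ge1}U^{-2a-3b}\le1/U$.

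For general $u_e$, round down to the grid. This changes the left side by at most $|E|$ and does not increase the right side, which proves (10).

**Application.** Fix $t$ and two consecutive layers. Give a known pair class $i$ if $D_t(e)=t2^{-i}$, and a known state class $j$ if $D_t(s')=t2^{-j}$. There are at most $\frac12\log_2T\le\iota$ classes.

The toll $c_t(e,s')$ depends on a known $s'$ only through its class. Let $E_{ij}$ be the set of class-$i$ pairs in the first layer whose transitions to class $j$ are open. Split the class-$j$ states of the second layer into $F_j^+$ and $F_j^-$ according to the sign of $y_t-z_t$.

Apply (10) with $E=E_{ij}$, $F=F_j^\pm$, $m_e=m_t(e)$ and
$$u_e=\frac{\lambda x_t(e)}{m_t(e)},\qquad\lambda=\frac{t\max\{2^{-i},2^{-j}\}}{17H\kappa}.$$
Then $u_e=c_t(e,s')/(17H)\le1$ for $s'\in F$. Dividing by $\lambda$ gives
$$\Big|\sum_{e\in E}x_t(e)(\hat P_t-P)(F|e)\Big|\le\sum_{e\in E,\,s'\in F}\frac{x_t(e)P(s'|e)c_t(e,s')}{17H}+34H\kappa\Lambda\Big(\sum_{e\in E}\frac1{D_t(e)}+\sum_{s'\in F}\frac1{D_t(s')}\Big).$$

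Sum over layers, classes and signs. The left sides add up to at least $\Delta_t$, because $y_t=z_t$ at $s_1$ and at unknown states. Each open transition occurs once, each known pair at most $2\iota$ times, and each known state at most $\iota$ times. The right sides therefore add up to at most $C_t/(17H)+102H\kappa\Lambda\iota G_t$. ∎

### A.8 Proof of Lemma 5.7

Episode $t$ samples $e$ with probability $q_t(e)/(2H)$. Apply Lemma C.1(b) to the sampling indicator of each relevant pair, and to the value of $b_t$ at the sampled pair (zero if there is none). Except with probability $1/U$, for all $t$ and relevant $e$,
$$\sum_{u<t}q_u(e)\le4H(n_t(e)+2\Lambda),\qquad\sum_u\langle q_u,b_u\rangle\le4H\Big(\sum_ub_u(\text{sampled pair})+2\Lambda\Big).\tag{11}$$

**First bound.** At the $j$-th sample of a pair, $\max\{m_t(e),1\}\ge j/4$. So $b_t(e)\le\min\{1,4\beta/\sqrt j\}$. The pair has at most $N_T(e)$ samples. Hence the last sum in (11) is at most $8\Psi$.

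**Second bound.** A pair that is ever known has $N_T(e)\ge4\beta^2$, so it contributes $\beta\sqrt{N_T(e)}\ge\beta^2$ to $\Psi$. There are thus at most $\Psi/\beta^2$ such pairs. Known pairs also satisfy $1/b_t(e)\le\sqrt{N_T(e)}/\beta$. Hence $G_t\le\Psi/(\beta^2t)$, and $\sum_{t\le T}1/t\le\iota$.

**Third bound.** Let $t$ be the last episode in which $e$ is overdrawn. Put
$$Z=\sum_{u<t}q_u(e),\qquad \Xi(e)=\sum_{u\le T}(x_u-f_u)(e).$$
By (3), $\sum_{u<t}x_u(e)\le Z+\Xi(e)$. By (11) and the definition of overdrawn,
$$Z\le8Hm_t(e)+12H\Lambda\le1+\tfrac12\big(Z+\Xi(e)\big)+12H\Lambda .$$
So $e$ contributes at most $Z+1\le27H\Lambda+\Xi(e)$ to $\sum_uY_u$. Sum over the pairs that are ever known, and use (6). ∎

## B Omitted proofs of Section 6

### B.1 Proof of Theorem 6.1

**Upper bound.** Let $N_T(s)=\sum_aN_T(s,a)$. Cauchy–Schwarz gives $\Psi\le\beta\sum_s\psi(N_T(s))$. The function $\psi$ is concave and $\mathbb EN_T/T$ is an occupancy measure, so $\mathbb E\Psi\le\beta\Phi_T(P)$. The failure event of Theorem 5.1 contributes at most $\delta HT=H$, and $\Phi_T(P)\ge1$. This proves the last inequality of the theorem. The middle one holds by definition.

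**The adversary.** Choose a layer $h$ for which
$$\phi:=\sup_\pi\sum_{s\in\mathcal S_h}\psi(Tq^\pi(s))\ge\Phi_T(P)/H .$$
From now on, sums range over the reachable states of this layer. Let $\mu$ be the average of $q^{\rm unif}$ and an occupancy measure attaining at least $\phi/2$. With $n_s=T\mu(s)>0$,
$$\phi/4\le\sum_s\psi(n_s)\le\phi .$$

Fix $K\ge64$, and set $\varepsilon=K^{-3/2}/64$ and $\varepsilon_s=\varepsilon\,\psi(n_s)/n_s$. Then $\varepsilon_s\le\varepsilon$ and $\varepsilon_s^2n_s\le A\varepsilon^2$.

Draw an action $a_s$ uniformly and independently for each $s$. Say that $s$ is *on* in episode $t$ if $\sum_{u\le t}q_u(s)\le Kn_s$. In layer $h$, the adversary draws independent Bernoulli losses with means
$$\tfrac12-\varepsilon_s\big(\mathbf 1\{a=a_s\}-\tfrac1A\big)\mathbf 1\{s\text{ is on}\}.$$
All other losses are zero. Define a player's *gain* as $T/2$ minus its expected total loss.

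**The comparator's gain.** If $s$ is ever off, then $\sum_tq_t(s)>Kn_s$. Since $\psi(Kn)\ge\sqrt K\psi(n)$ and $\frac1T\sum_tq_t$ is an occupancy measure,
$$\sum_{s\text{ ever off}}\psi(n_s)\le\phi/\sqrt K\le\phi/8 .$$
Consider the policy that realizes $\mu$ up to layer $h$ and then plays $a_s$. Every state contributes nonnegatively to its gain. That gain is therefore at least
$$\tfrac12\,\mathbb E\sum_{s\text{ always on}}n_s\varepsilon_s\ge\varepsilon\phi/16.$$

**The learner's gain.** The learner gains $\sum_s\varepsilon_s\mathbb EJ_s$, where
$$J_s=\sum_{t:\,s\text{ on}}\big(q_t(s,a_s)-q_t(s)/A\big)$$
lies in a fixed interval of length $Kn_s$.

Fix $s$. Let $\mathbb P$ be the joint law of the hidden actions and the learner's history. Let $\mathbb P_0$ be this law when every action at $s$ has mean $\frac12+\varepsilon_s/A$ while $s$ is on. Under $\mathbb P_0$, the action $a_s$ is independent of the history. Hence $\mathbb E_0J_s=0$, and the expected number of visits to $(s,a_s)$ while $s$ is on is at most $Kn_s/A$.

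Only these visits distinguish the two laws. Each contributes at most $6\varepsilon_s^2$ to the relative entropy, by $\mathrm{kl}(u\|u')\le(u-u')^2/(u'(1-u'))$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P)\le6K\varepsilon^2$. By Pinsker's inequality, $\mathbb EJ_s\le Kn_s\cdot2\varepsilon\sqrt K$. So the learner gains at most
$$2\varepsilon^2K^{3/2}\phi=\varepsilon\phi/32 .$$

**Conclusion.** Subtracting the gains,
$$\mathbb ER(T)\ge\frac{\phi}{2048K^{3/2}}.$$
Taking $K=64$ gives the first lower bound.

Now take $K=64A^{H-1}$. By (1), $Kn_s\ge T\rho(s)$, so no state is ever off. Given the hidden actions, the losses are then i.i.d. Some fixed choice of these actions attains the bound. ∎

### B.2 Proof of Corollary 6.2

There are $HT$ visits in total. By Cauchy–Schwarz, the states in $\mathcal S^{\Pi,\epsilon}$ contribute at most $\beta\sqrt{|\mathcal S^{\Pi,\epsilon}|A\cdot HT}$ to $\Psi$. Any other state contributes at most $N_T(s)$, whose mean is at most $T\rho(s)$. Theorem 5.1 gives the stated inequality.

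By (1), $\mathcal S^{\Pi,\epsilon}$ is finite for $\epsilon>0$, and $\sum_{\rho(s)\le\epsilon}\rho(s)\to0$ as $\epsilon\to0$. Divide the inequality by $T$, let $T\to\infty$, and then let $\epsilon\to0$. This proves the last claim. ∎

## C Proof of Auxiliary Lemmas

Both lemmas are standard. We include them with the constants used above.

**Lemma C.1.** *Fix $L>0$. Each inequality below holds for all $n$ simultaneously, with probability at least $1-\exp(-L)$.*

*(a) If $\xi_t$ are martingale differences and $\lambda\xi_t\le1$ for a fixed $\lambda>0$, then*
$$\sum_{t\le n}\xi_t\le\lambda\sum_{t\le n}\mathbb E_t\xi_t^2+L/\lambda .$$

*(b) If $X_t\in[0,b]$ is adapted, then*
$$\sum_{t\le n}X_t\le2\sum_{t\le n}\mathbb E_tX_t+bL,\qquad\sum_{t\le n}\mathbb E_tX_t\le2\sum_{t\le n}X_t+4bL .$$

*Proof.* For $u\le1$, $\exp(u)\le1+u+u^2$. Hence $\exp(\lambda\sum\xi_t-\lambda^2\sum\mathbb E_t\xi_t^2)$ is a supermartingale, and Ville's inequality gives (a). For (b), the conditional variance of $X_t$ is at most $b\,\mathbb E_tX_t$. Apply (a) to $X_t-\mathbb E_tX_t$ with $\lambda=1/b$, and to its negative with $\lambda=1/(2b)$. ∎

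**Lemma C.2.** *Let $\Gamma_n$ be the mean of $n$ independent standard exponentials. For $0<u<1$, $\mathbb P(\Gamma_n\le1-u)\le\exp(-nu^2/2)$. Moreover, $\mathbb E\min\{1,\sigma\Gamma_k\}$ and $\mathbb E\min\{\sigma,\Gamma_k\}$ are both at least $1-\exp(-\iota)$.*

*Proof.* The Chernoff bound is $((1-u)\exp(u))^n\le\exp(-nu^2/2)$. Since $1-1/\sigma\ge1/(2H)$,
$$\mathbb P(\sigma\Gamma_k<1)\le\exp(-k/(8H^2))\le\exp(-\iota),$$
which bounds the first expectation.

The second expectation equals $1-\mathbb E(\Gamma_k-\sigma)_+$. Take $u=1/(2H)$. Then $ku\ge1$ and $-\ln(1-u)\le u+u^2$, so
$$\mathbb E(\Gamma_k-\sigma)_+\le\mathbb E\exp\big(ku(\Gamma_k-\sigma)\big)\le\exp\Big(ku^2-\frac{ku}H\Big)=\exp\Big(-\frac k{4H^2}\Big)\le\exp(-\iota).\qquad∎$$
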